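# Fair Share on Average in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting with approval ballots, a voter's *share* is the money spent on her when each funded project is paid for equally by its supporters. With budget $b$ and $n$ voters, it is in general impossible to give everyone a share of $b/n$. We prove that an averaged version of this ideal is always attainable. For all ballots and costs, some feasible allocation funds a project *if and only if* the mean share of its supporters, counting the project itself, is at most $b/n$. We determine all quasi-arithmetic means for which this is true, and show that finding such an allocation is PLS-complete but admits a fully polynomial approximation scheme. The guarantee for rejected projects extends to arbitrary additive utilities and, proportionally, to every subgroup of supporters. This extension can be achieved together with priceability in pseudo-polynomial time. Finally, we show that, in the worst case, share-based and satisfaction-based fairness admit no better compromise than dividing the budget between them.

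## 1 Introduction

Participatory budgeting (PB) lets residents decide by vote which projects their city pays for. They usually cast approval ballots, which reveal what a voter wants but not how much she would gain. Maly et al. (2023), following Dworkin (1981), therefore proposed to judge fairness by the resources spent on each voter. Their measure is the *share* of Lackner et al. (2021), and their ideal is *fair share*: each of the $n$ voters should receive $b/n$ of the budget $b$.

This ideal is rarely attainable. Maly et al. could meet it in one of 353 real elections, and even its relaxation up to one project can be unsatisfiable. The relaxations they showed to be always satisfiable protect a single member of each relevant group. This leaves open how much of fair share itself can be guaranteed.

Suppose a proposal for a swimming pool is rejected and its supporters ask why. A convincing answer would be that, with the pool, the city would be spending more than $b/n$ per head on them. Someone who objects to a funded library should likewise be told that, even with the library, the city spends at most $b/n$ per head on its supporters. Both answers can be checked from the ballots and costs alone. However, supporters overlap, so each decision changes the justification for the others. It is not clear that all decisions can be justified at once, or that the result would be affordable.

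In this paper we show that they can be, and that the result is always affordable (Theorem 1). We call the property *average fair share*. The choice of average matters: among all quasi-arithmetic means, only the arithmetic mean and a half-line of exponential means have this property (Theorem 4). Exact computation is PLS-complete, while any inverse-polynomial tolerance makes it polynomial (Theorem 3).

The argument also applies to satisfaction. For arbitrary costs and additive utilities, it yields a priceable allocation in which *every* group of supporters of a rejected project receives its proportional entitlement on average, up to that same project (Theorem 5). For the share, the supporters of each rejected project then reach at least $3/4$ in the capped measure used in the experiments of Maly et al., again counting that project. The constant is optimal. Finally, we determine the exact trade-off between a share guarantee and a satisfaction guarantee in the unit-cost setting (Theorem 8), addressing a question that Maly et al. left for future work.

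Average guarantees are well understood in committee elections, where Proportional Approval Voting (PAV) is optimal (Aziz et al., 2018). Baychkov (2026) derives affordability and an upper quota from local optimality for PAV. With unequal costs, PAV is no longer proportional (Peters et al., 2021), and Filos-Ratsikas et al. (2026) study average guarantees for sequential rules instead.

The closest results are due to Skowron. He extends EJR+ (Brill and Peters, 2023) to additive utilities, guaranteeing *one* voter per group her entitlement up to the rejected project (Skowron, 2026b). Building on Becker et al. (2026), he also proves that the core up to one project is non-empty (Skowron, 2026a). The prices in that proof imply an *average* guarantee, but only up to each voter's most valuable project in the whole election. For the share, this allowance exceeds the entire entitlement once the voter approves a project that costs more than $b/n$ per supporter. Maly et al. report that 30–70% of real projects do. Theorem 5 combines the average with the smaller allowance.

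Our potential functions come from weighted congestion games with affine or exponential delays (Fotakis et al., 2005; Panagopoulou and Spirakis, 2006), with projects as the players. Theorem 4 is inspired by the characterisation of Harks and Klimm (2012). It needs its own proof, because our games form a narrow subclass and must respect a budget. Minimising squared loads is an old idea in committee voting, found in Ebert's method and in the variance version of Phragmén's method (on the latter, see Brill et al., 2024).

**Roadmap.** Section 2 fixes the model. Section 3 introduces average fair share, Section 4 considers other averages, and Section 5 treats subgroups and general utilities. Section 6 compares the criteria. Three longer proofs are completed in the appendix.

## 2 The Model

An *instance* consists of a set $\mathcal P$ of $m$ projects with positive costs $c(p)$, a budget $b>0$, and $n$ voters with approval ballots $A_i\subseteq\mathcal P$. For statements about running time, costs and budget are integers. An *allocation* $\pi\subseteq\mathcal P$ is *feasible* if $c(\pi)\le b$. In the *unit-cost setting*, all costs are 1.

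Let $N_p$ be the set of *supporters* of $p$, assumed non-empty. We write
$$\beta=\frac bn,\qquad \sigma(p)=\frac{c(p)}{|N_p|},\qquad s_i(\pi)=\sum_{p\in\pi\cap A_i}\sigma(p)$$
for the budget per voter, the *per-capita cost* of $p$, and the *share* of voter $i$. Note that $\sum_i s_i(\pi)=c(\pi)$. The *fair share* of $i$ is $f_i=\min\{\beta,s_i(A_i)\}$. A non-empty group $S$ is *$P$-cohesive* if all its members approve all of $P$ and $c(P)\le\beta|S|$.

We use the following criteria of Maly et al. An allocation $\pi$ satisfies

- *FS* if $s_i(\pi)\ge f_i$ for all $i$, and *FS-1* if this holds for each $i$ after adding one project;
- *Local-FS* if every $p\notin\pi$ has a supporter $i$ with $s_i(\pi\cup\{p\})\ge f_i$;
- *EJS* if every $P$-cohesive group has a member $i$ with $s_i(\pi)\ge s_i(P)$, and *EJS-1* if this holds after adding one project.

An allocation is *priceable* with allowance $a$ (Peters and Skowron, 2020) if two conditions hold. First, the voters can pay for it exactly, each spending at most $a$ and only on projects she supports. Second, the supporters of any rejected project are left with at most its cost in total.

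## 3 Average Fair Share

The *level* of a project $p$ at $\pi$ is the mean share that its supporters have if $p$ is funded:
$$L_p(\pi)=\frac1{|N_p|}\sum_{i\in N_p}s_i(\pi\cup\{p\}).$$
It does not depend on whether $p\in\pi$.

**Definition 1 (Average Fair Share).** An allocation $\pi$ satisfies *lower AFS* if $L_p(\pi)>\beta$ for all $p\notin\pi$, and *upper AFS* if $L_p(\pi)\le\beta$ for all $p\in\pi$. It satisfies *average fair share* (AFS) if it satisfies both.

Lower AFS says that the supporters of a rejected project have less unspent allowance in total than the project costs, where overdrafts count negatively. Thus AFS is a form of priceability in which all supporters pay the same amount and allowances are enforced on average.

**Example 1.** There are $K^2$ projects of cost $K+1$, with $K\ge2$. Each is approved by one voter of its own and by the same $K$ further voters. Let $b=n=K^2+K$. Every fair share is 1, but at most $K$ projects can be funded, so at least $K^2-K$ voters receive nothing. If $j$ projects are funded, each of them has level $(Kj+1)/(K+1)$. The AFS allocations are therefore the singletons.

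So individual guarantees can fail for almost all voters. The example also shows that AFS may leave money unspent. Spending the remainder preserves lower AFS, since levels only increase.

**Theorem 1.** *Every instance has an allocation satisfying AFS, and every allocation satisfying upper AFS is feasible.*

*Proof.* Define
$$\Phi(\pi)=\sum_i\big(s_i(\pi)-\beta\big)^2+\sum_{p\in\pi}c(p)\,\sigma(p).$$
For $p\notin\pi$, using $c(p)=|N_p|\sigma(p)$, we get
$$\Phi(\pi\cup\{p\})-\Phi(\pi)=\sum_{i\in N_p}2\sigma(p)\big(s_i(\pi)+\sigma(p)-\beta\big)=2c(p)\big(L_p(\pi)-\beta\big).\tag{1}$$
Let $\pi$ minimise $\Phi$ over all subsets of $\mathcal P$, and have maximum size among the minimisers. Adding a project strictly increases $\Phi$, and removing one does not decrease it. By (1), $\pi$ satisfies AFS.

Now let $\pi$ satisfy upper AFS. By the Cauchy–Schwarz inequality,
$$\frac{c(\pi)^2}{n}\le\sum_i s_i(\pi)^2=\sum_{p\in\pi}\sigma(p)\sum_{i\in N_p}s_i(\pi)=\sum_{p\in\pi}c(p)L_p(\pi)\le\beta\,c(\pi).$$
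Hence $c(\pi)\le b$. ∎

AFS also has consequences for individual voters. Let $d(\pi)$ be the root mean square of the deviations $s_i(\pi)-\beta$. Every AFS allocation minimises $d$ up to a term that reflects the size of the projects.

**Proposition 2.** *Let $\pi$ satisfy AFS, and let $\pi^*$ be a feasible allocation whose projects have per-capita cost at most $\sigma^*$. Then $d(\pi)\le d(\pi^*)+\sqrt{\beta\sigma^*}$.*

*Proof.* Let $e$ and $e^*$ be the two vectors of deviations. Then
$$\langle e,e-e^*\rangle=\sum_{p\in\pi\setminus\pi^*}c(p)\big(L_p(\pi)-\beta\big)-\sum_{p\in\pi^*\setminus\pi}c(p)\big(L_p(\pi)-\sigma(p)-\beta\big)\le\sigma^*b.$$
So $\|e\|\,(\|e\|-\|e^*\|)\le\sigma^*b$, which gives $\|e\|\le\|e^*\|+\sqrt{\sigma^*b}$. Divide by $\sqrt n$. ∎

AFS is easy to verify. Finding it is as hard as any local search problem, but only because of the sharp threshold.

**Theorem 3.** *Computing an AFS allocation is PLS-complete. For every $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a feasible allocation $\pi$ that satisfies upper AFS and has $L_p(\pi)>(1-\varepsilon)\beta$ for all $p\notin\pi$.*

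The hardness proof is a reduction from Node-Max-Cut (Appendix A.1).

## 4 Other Averages

One might prefer an average that gives more weight to poorly served voters. The geometric and harmonic means are natural candidates, the latter being the one behind PAV. We now consider all quasi-arithmetic means.

**Definition 2 (Tests).** A *test* is a continuous, strictly increasing function $g:(0,\infty)\to\mathbb R$ with $g(1)=0$. Project $p$ *passes* at $\pi$ if
$$\sum_{i\in N_p}g\big(s_i(\pi\cup\{p\})/\beta\big)\le0 .$$
An allocation is *$g$-consistent* if it consists of exactly the projects that pass at it.

Let $g_\lambda(s)=\int_1^s e^{\lambda(t-1)}\,dt$. Thus $g_0(s)=s-1$ yields AFS, and $g_\lambda(s)=(e^{\lambda(s-1)}-1)/\lambda$ for $\lambda\ne0$.

**Theorem 4.** *A test $g$ admits a feasible $g$-consistent allocation in every instance if and only if $g$ is a positive multiple of $g_\lambda$ for some $\lambda\ge-1$.*

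*Proof of sufficiency.* Scale money so that $\beta=1$. Theorem 1 covers $\lambda=0$. For $\lambda\neq0$, put
$$\Phi_\lambda(\pi)=\sum_i e^{\lambda(s_i(\pi)-1)}-\sum_{p\in\pi}|N_p|\big(1-e^{-\lambda\sigma(p)}\big).$$
For $p\notin\pi$,
$$\Phi_\lambda(\pi\cup\{p\})-\Phi_\lambda(\pi)=\lambda\big(1-e^{-\lambda\sigma(p)}\big)\sum_{i\in N_p}g_\lambda\big(s_i(\pi\cup\{p\})\big).$$
The factor before the sum is positive, so a largest minimiser $\pi$ of $\Phi_\lambda$ is $g_\lambda$-consistent.

The integral formula shows that $g_\lambda(s)$ is non-decreasing in $\lambda$. Since $s\le e^{s-1}$, for $\lambda\ge-1$ and $s\ge0$ we obtain
$$s\,g_\lambda(s)\ge s\,(1-e^{1-s})\ge s-1.$$
Summing the tests of the funded projects with weights $\sigma(p)$ gives
$$0\ge\sum_i s_i(\pi)\,g_\lambda(s_i(\pi))\ge c(\pi)-n.$$
Hence $\pi$ is feasible. ∎

Necessity is proved in Appendix A.2. In particular, the arithmetic mean is the only power mean of finite exponent that works. The test $g_{-1}$ gives the strongest guarantee to supporters of rejected projects. As $\lambda\to\infty$, the mean tends to the maximum share, which is what Local-FS inspects.

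## 5 Subgroups and Satisfaction

A high average may hide a poorly served subgroup. We now protect all subgroups, and do so for arbitrary additive utilities $u_i(p)\ge0$. Here $N_p=\{i:u_i(p)>0\}$, and $u_S(p)=\sum_{i\in S}u_i(p)$. The share is the case $u_i(p)=\sigma(p)$ for $p\in A_i$.

If a group $S$ could spend its $\beta|S|$ on copies of $p$, its mean utility would be $\beta u_S(p)/c(p)$. We take this as its entitlement.

**Definition 3 (Average EJR+).** An allocation $\pi$ satisfies *average EJR+* if, for all $p\notin\pi$ and all non-empty $S\subseteq N_p$,
$$\sum_{i\in S}\frac{u_i(p)}{u_S(p)}\;u_i(\pi\cup\{p\})\;>\;\frac{\beta\,u_S(p)}{c(p)}.\tag{2}$$

Replacing the weighted mean by the maximum gives the *weak EJR+ up-to-one* of Skowron (2026b). If all supporters value $p$ equally, the mean is the ordinary one.

**Theorem 5.** *The following hold for all costs and all additive utilities.*

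1. *Some feasible allocation satisfies average EJR+ and is priceable with allowance $\beta$. One can be computed in time polynomial in the input size, the largest cost, and the ratio $R$ of the largest to the smallest positive utility.*
2. *Some feasible allocation $\pi$ contains exactly those projects $p$ for which (2) fails with $S=N_p$.*

The idea is to count each funded project only towards the utility of a chosen subgroup, and to let the potential choose that subgroup.

*Proof.* A *booking* is an allocation $\pi$ together with a non-empty set $S_p\subseteq N_p$ for each $p\in\pi$. The *booked utility* of voter $i$ is
$$y_i=\sum_{p\in\pi:\,i\in S_p}u_i(p)\;\le\;u_i(\pi).$$
Define
$$\Psi=\sum_i y_i^2+\sum_{p\in\pi}\Big(\sum_{i\in S_p}u_i(p)^2-\frac{2\beta\,u_{S_p}(p)^2}{c(p)}\Big).$$
Adding a project $p$ with the set $S$ changes $\Psi$ by $2D(p,S)$, where
$$D(p,S)=\sum_{i\in S}u_i(p)\big(y_i+u_i(p)\big)-\frac{\beta\,u_S(p)^2}{c(p)}.$$
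Take a booking that minimises $\Psi$ and, subject to this, maximises $|\pi|$. For $p\notin\pi$ we have $D(p,S)>0$ for every non-empty $S\subseteq N_p$. Since $y_i\le u_i(\pi)$, this gives (2).

For $p\in\pi$, removing $p$ does not decrease $\Psi$, so
$$\sum_{i\in S_p}u_i(p)\,y_i\le\frac{\beta\,u_{S_p}(p)^2}{c(p)}.$$
Let each $i\in S_p$ *offer* $\beta u_i(p)/y_i$ for $p$. No voter offers more than $\beta$ in total. By the Cauchy–Schwarz inequality, the offers for $p$ sum to
$$\sum_{i\in S_p}\frac{\beta\,u_i(p)}{y_i}\;\ge\;\frac{\beta\,u_{S_p}(p)^2}{\sum_{i\in S_p}u_i(p)\,y_i}\;\ge\;c(p).\tag{3}$$
Scaling the offers down yields exact payments for $\pi$.

Finally, as long as the supporters of a rejected project can pay for it from their remaining allowances, let them buy it. The result is priceable with allowance $\beta$, and hence feasible. It still satisfies average EJR+, which is preserved when projects are added. Appendix A.3 gives the algorithm.

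For the second claim, minimise only over bookings with $S_p=N_p$, and omit the final purchases. Then $y_i=u_i(\pi)$, and the same argument gives the equivalence and feasibility. ∎

For cost utilities, Theorem 5 says that any group $S$ of supporters of a rejected project $p$ satisfies
$$\frac1{|S|}\sum_{i\in S}c(A_i\cap\pi)>\beta|S|-c(p).$$
So a $P$-cohesive group receives on average more than $c(P)-c(p)$ for *every* $p\in P\setminus\pi$. With unit costs this is the optimal guarantee $|P|-1$ of PAV. For the share, $R$ is at most $n$ times the largest cost, so the algorithm is polynomial whenever costs are polynomially bounded. It gives the following.

**Corollary 6.** *Every instance has a feasible, priceable allocation $\pi$ such that, for all $p\notin\pi$ and all non-empty $S\subseteq N_p$,*
$$\frac1{|S|}\sum_{i\in S}s_i(\pi\cup\{p\})>\frac{|S|}{|N_p|}\,\beta
\qquad\text{and}\qquad
\frac1{|N_p|}\sum_{i\in N_p}\min\Big\{\frac{s_i(\pi\cup\{p\})}{f_i},\,1\Big\}\ge\frac34 .$$
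*The constant $3/4$ cannot be improved, even in the unit-cost setting and without priceability.*

*Proof.* The first inequality is (2). Apply it to the supporters with $s_i(\pi\cup\{p\})<\beta$, if there are any, and let $\theta$ be their fraction of $N_p$. As $f_i\le\beta$, the capped average is at least $\theta^2+1-\theta\ge3/4$.

For tightness, take $K\ge2$ groups of $K$ voters, and $K$ further voters who approve everything. Each group approves $2K$ unit-cost projects of its own. Let $b=n=K^2+K$, so all fair shares are 1. In any feasible allocation, some group has at most $K+1<2K$ funded projects. Adding one of its rejected projects gives its members a share of at most $(K+2)/(2K)$. The capped average for that project is thus at most $3/4+1/(2K)$. ∎

## 6 Relationships between Criteria

### 6.1 Share-Based Criteria

Lower AFS lies between the ideal of Maly et al. and their local relaxation.

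**Proposition 7.** *For feasible allocations, FS implies lower AFS, and lower AFS implies Local-FS. If $f_i=\beta$ for all $i$, then FS implies AFS.*

*Proof.* Under FS, a voter with $f_i<\beta$ has all her approved projects funded. So every supporter of a rejected project has share at least $\beta$, which gives lower AFS. If $L_p(\pi)>\beta$, some supporter has $s_i(\pi\cup\{p\})>\beta\ge f_i$, which gives Local-FS. If all $f_i$ equal $\beta$, then FS and feasibility force all shares to equal $\beta$. ∎

The rule that Maly et al. recommend is $\mathrm{MES}_{\mathit{share}}$. It gives each voter $\beta$ and repeatedly buys the project that is affordable with the smallest $\rho$, where each supporter pays $\rho\,\sigma(p)$ or all that she has left. It can miss lower AFS by a factor approaching 2.

**Example 2.** Let $\beta=1$. There are groups $G_1,\dots,G_K$ with $|G_j|=j$, a group $H$ of $K$ voters, and two extra voters. The extra voters and the members of $H$ each have a private project of cost 1. Project $r_j$ costs $j$ and is approved by $G_j$ and by $K+1-j$ members of $H$. Project $q$ costs 1 and is approved by the two extra voters and by one member of each $G_j$.

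If ties favour private projects, these are bought first. The rule then buys $r_K,\dots,r_1$ in this order, because $r_j$ needs $\rho=(K+1)/j$ at a time when $q$ needs $\rho=(K+2)/j$. This uses up all the money. The level of $q$ is $(K/2+3)/(K+2)$, which tends to $1/2$.

Unlike lower AFS, FS-1 can conflict with priceability. The next example also shows that no rule satisfies EJS together with FS-1 whenever the latter is satisfiable. Maly et al. asked about both combinations.

**Example 3.** Let $n=4$ and $b=20$. Each pair among voters 1, 2, 3 approves its own project of cost 9, and voter 4 approves one project of cost 5. All fair shares are 5. As $9/2<5$, the feasible FS-1 allocations are exactly those consisting of two projects of cost 9. They fail EJS for voter 4. They are not priceable either, because they need an allowance of at least 6, which voter 4 leaves unspent.

### 6.2 Comparison with Satisfaction

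Theorem 5 applies to the share and to satisfaction separately. Brill et al. (2023) showed that guarantees for two satisfaction functions can conflict. For share and satisfaction, the conflict arises already with unit costs, and we can quantify it exactly.

Define *$\alpha$-Local-FS* and *$\alpha$-EJS-1* by multiplying the required share by $\alpha$. With unit costs, $\pi$ satisfies *$\gamma$-EJR-1* if every $P$-cohesive group has a member $i$ with $|A_i\cap\pi|+1\ge\gamma|P|$.

**Theorem 8.** *Let $\alpha,\gamma\in(0,1]$. Every unit-cost instance has a feasible allocation satisfying both $\alpha$-Local-FS and $\gamma$-EJR-1 if and only if $\alpha+\gamma\le1$. For $\alpha+\gamma>1$, the impossibility also holds with $\alpha$-EJS-1 in place of $\alpha$-Local-FS.*

*Proof.* If $\alpha+\gamma\le1$, apply Theorem 1 with budget $\alpha b$ and Theorem 5 with budget $\gamma b$ and 0/1 utilities. The union of the two allocations has both properties.

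Conversely, take $K^2$ districts of $K$ residents each, and $K^2$ visitors. Every resident has $K$ private projects. Every district has $K^2$ joint projects, approved by its residents and by all visitors. Let $\beta=K$, so $b=K^4+K^3$.

A resident has fair share $K$ and is cohesive on her own over her private projects. All joint projects together give her a share below 1, and one added project gives her at most 1. Either share axiom therefore requires at least $\alpha K-2$ of her private projects to be funded.

A district is cohesive over its joint projects, and each resident approves only $K$ others. So $\gamma$-EJR-1 requires at least $\gamma K^2-K-1\ge\gamma K^2-2K$ joint projects per district.

In total, at least $(\alpha+\gamma)K^4-4K^3$ projects must be funded. This exceeds $b$ when $\alpha+\gamma>1$ and $K$ is large. ∎

## 7 Conclusion

Equality of resources cannot be guaranteed to individual voters, but it can always be guaranteed on average to the supporters of each project. One inequality then justifies every acceptance and every rejection, and feasibility follows from it. The same potential gives average guarantees for all additive utilities, with an error no larger than the project under dispute.

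Two questions remain. We do not claim that our allocations satisfy EJS-1, and we do not know whether lower AFS and EJS-1 can always be combined. We also do not know whether a feasible allocation satisfying lower AFS exactly can be found in polynomial time when costs are written in binary.

## A Full Proofs

In A.1 and A.2, we specify instances by their ballots, their per-capita costs and $\beta$. The costs are then $c(p)=|N_p|\sigma(p)$ and the budget is $b=n\beta$. Rational values can be made integral by scaling.

### A.1 Proof of Theorem 3

*Membership.* Order allocations lexicographically by $(\Phi(\pi),-|\pi|)$, and let neighbouring allocations differ in one project. By (1), the local minima are exactly the AFS allocations. The values have polynomial bit length, so the problem is in PLS.

*Hardness.* Node-Max-Cut is the following problem. Given a graph with positive integer vertex weights $w_v$, find a bipartition in which every vertex has at most half of the weight of its neighbours on its own side. It is PLS-complete (Fotakis et al., 2020).

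Let $\Gamma(v)$ be the neighbourhood of $v$, let $d_v=|\Gamma(v)|$, and put $\beta=4\sum_v w_v$. For every vertex $v$, create a project $p_v$ with $\sigma(p_v)=2w_v$ and a voter $z_v$ approving it. For every edge $\{u,v\}$, create a voter approving $p_u$ and $p_v$. Let
$$B_v=(d_v+1)(\beta-2w_v)-w(\Gamma(v)).$$
This is a positive integer with $B_v+2w_v\le(d_v+1)\beta$. Split it into at most $2(d_v+1)$ positive integers, each at most $\beta/2$. For each part, create a project with that per-capita cost, approved by $z_v$ and by $2d_v$ new voters who approve nothing else.

The shares of the $2d_v+1$ supporters of such a project sum to at most $(d_v+1)\beta+d_v\beta$. So every AFS allocation $\pi$ contains all these projects. With $X=\{v:p_v\in\pi\}$, we then have
$$(d_v+1)\,L_{p_v}(\pi)=(d_v+1)\beta-w(\Gamma(v))+2w(\Gamma(v)\cap X).$$
Hence $v\in X$ if and only if $w(\Gamma(v)\cap X)\le w(\Gamma(v))/2$. Thus $X$ and its complement solve Node-Max-Cut.

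*Approximation.* Start from $\pi=\emptyset$. While possible, remove a project of level above $\beta$, or add a project of level at most $(1-\varepsilon)\beta$. On termination, $\pi$ has the stated properties and is feasible by Theorem 1.

Consider $\Phi$ with $\beta$ replaced by $(1-\varepsilon/2)\beta$. It is non-negative and starts at a value of at most $n\beta^2$. By (1), moving $p$ decreases it by at least $\varepsilon\beta c(p)$. Call $p$ *large* if $\sigma(p)\ge\varepsilon\beta/m$. Since $c(p)\ge\sigma(p)$, there are at most $nm/\varepsilon^2$ moves of large projects.

During a stretch without such moves, every level varies by less than $\varepsilon\beta$, so no project moves twice. The total number of moves is therefore $O(nm^2/\varepsilon^2)$. ∎

### A.2 Proof of Theorem 4, Necessity

Let $\beta=1$, and suppose that every instance has a feasible $g$-consistent allocation.

*Step 1: background shares.* We can give any voter a fixed additional rational share $u\ge0$. Split $u$ into parts of size at most $1/2$. For each part, create a project with that per-capita cost, approved by this voter and by $D$ new voters who approve nothing else. Her share is bounded by some $M$ independent of $D$. For large $D$ we have $g(M)+Dg(1/2)\le0$. These projects then always pass, so they belong to every consistent allocation.

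*Step 2: a cycle of three projects.* Indices are taken modulo 3. Fix rationals $x_j\in(0,1)$ and $u_j\ge0$. Let project $p_j$ have per-capita cost $x_j$, and let $w_j$ voters with background share $u_j$ approve both $p_j$ and $p_{j+1}$. Define the positive numbers
$$F_j=g(u_j+x_j+x_{j+1})-g(u_j+x_j),\qquad B_j=g(u_j+x_j+x_{j+1})-g(u_j+x_{j+1}).$$
With all background projects funded, the sum in the test for $p_j$ equals
$$C_j+w_jF_j\,\mathbf 1[p_{j+1}\in\pi]+w_{j-1}B_{j-1}\,\mathbf 1[p_{j-1}\in\pi],$$
where $C_j$ is a constant. We can adjust $C_j$ by adding voters who approve only $p_j$ among the three projects. Such a voter contributes $g(x_j)<0$ if she has no background share, and $g(1+x_j)>0$ if she has background share 1.

We claim that $F_0F_1F_2=B_0B_1B_2$. Suppose that the left side is larger, and let $\rho>1$ be the cube root of the ratio. The equations $w_jF_j=\rho\,w_{j-1}B_{j-1}$ have a positive real solution. Approximating it by rationals and scaling, we obtain positive integers $w_j$ for which all three differences $w_jF_j-w_{j-1}B_{j-1}$ are as large as we wish. Once they exceed the step sizes above, we can arrange that
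$$-w_jF_j<C_j\le-w_{j-1}B_{j-1}\qquad\text{for all }j.$$
Now $p_j$ passes if and only if $p_{j+1}\notin\pi$. On a cycle of length three, no allocation is consistent with this. If the right side is larger, reverse the cycle. This proves the claim.

*Step 3: the form of $g$.* Fix a rational $x\in(0,1/4]$ and write $\Delta_x(v)=g(v+x)-g(v)$. Apply the claim with $x_0=x_2=x$ and $x_1=2x$. Then $F_2=B_2$, so $F_0/B_0=B_1/F_1$. That is,
$$\frac{g(u+3x)-g(u+x)}{g(u+3x)-g(u+2x)}$$
takes the same value at $u=u_0$ and at $u=u_1$, which are arbitrary non-negative rationals. Hence there is $r(x)>0$ with
$$\Delta_x(v+x)=r(x)\,\Delta_x(v)\qquad\text{for all rational }v\ge x.$$
As $\Delta_{2x}(v)=(1+r(x))\Delta_x(v)$, we get $r(2x)=r(x)^2$ for $x\le1/8$. So there is a real $\lambda$ with $r(2^{-k})=e^{\lambda2^{-k}}$ for all $k\ge2$.

On the positive multiples of $2^{-k}$, the increments of $g$ and of $g_\lambda$ are geometric sequences with the same ratio, and both functions vanish at 1. They are therefore proportional on this grid, with the factor $g(2)/g_\lambda(2)>0$, which does not depend on $k$. By continuity, $g$ is a positive multiple of $g_\lambda$.

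*Step 4: the range of $\lambda$.* Suppose $\lambda=-\ell$ with $\ell>1$. Then $g_\lambda<1/\ell$ everywhere, and $g_\lambda(1-\varepsilon)\le-\varepsilon$. Since $(1+\ell\varepsilon)(1-\varepsilon)>1$ for small $\varepsilon>0$, we can choose a rational $\varepsilon\in(0,1)$ and positive integers $h,a$ with
$$h/a\le\ell\varepsilon\qquad\text{and}\qquad(a+h)(1-\varepsilon)>a.$$
Take $M$ projects of per-capita cost $1-\varepsilon$. Each is approved by $a$ voters of its own and by the same $h$ further voters. Every test sum is at most $-a\varepsilon+h/\ell\le0$, so the only consistent allocation funds everything. It costs $M(a+h)(1-\varepsilon)$, which exceeds $b=Ma+h$ for large $M$. This contradiction shows that $\lambda\ge-1$. ∎

### A.3 The Algorithm of Theorem 5

Let $\eta=1/(2nm)$. Start from the empty booking and apply the following moves while possible.

- Remove a project $p\in\pi$ whose offers sum to at most $c(p)-\eta$.
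- Add a project $p\notin\pi$ with a non-empty set $S\subseteq N_p$ such that $D(p,S)\le0$.

*Finding $S$.* Put $t_i=y_i+u_i(p)$. Suppose $D(p,S)\le0$, and let $\tau=\beta u_S(p)/c(p)>0$. Completing the square shows that every $S'\subseteq N_p$ satisfies
$$D(p,S')\le\sum_{i\in S'}u_i(p)(t_i-2\tau)+\frac{\tau^2c(p)}{\beta},$$
with equality for $S'=S$. The right side is minimised by $S'=\{i\in N_p:t_i\le2\tau\}$. This set has $D(p,S')\le0$, and it is non-empty because the right side is positive for $S'=\emptyset$. It thus suffices to try the prefixes of $N_p$ sorted by $t_i$.

*Number of moves.* Let $u_{\min}$ and $u_{\max}$ be the smallest and largest positive utilities, and let $c_{\max}$ be the largest cost. Additions never increase $\Psi$. When $p$ is removed, the first inequality in (3) gives
$$\sum_{i\in S_p}u_i(p)\,y_i\ge\frac{\beta\,u_{S_p}(p)^2}{c(p)-\eta}.$$
So $\Psi$ decreases by at least $2\beta\eta\,u_{\min}^2/c_{\max}^2$. It starts at 0 and never falls below $-2\beta mn^2u_{\max}^2$. Hence there are at most $2m^2n^3R^2c_{\max}^2$ removals, and at most $m$ more additions than removals.

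*Correctness.* On termination, $D(p,S)>0$ for all rejected $p$ and all non-empty $S\subseteq N_p$. So $\pi$ satisfies average EJR+.

Consider the flow network in which each voter can supply $b/n$, each $p\in\pi$ can absorb $c(p)$, and voters are joined to the projects they support. The offers, scaled down where necessary, give a flow of value at least $c(\pi)-m\eta>c(\pi)-1/n$. All finite capacities are multiples of $1/n$, so the maximum flow has value exactly $c(\pi)$. It provides exact payments within the allowance $\beta$. The final purchases in the proof of Theorem 5 then make the allocation priceable. ∎
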